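# A Short Proof of the Emergence Bound for Deep Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Emergence Bound of Achille and Soatto ties the information and total correlation in the activations of a noisy layer to the information in its weights, up to an error $O(1/\dim x)$. Its derivation replaces the activations by Gaussians and expands a logarithm, and neither error is estimated. We give a short, complete proof with explicit constants. Chebyshev's inequality takes the place of the expansion. One integration by parts gives the upper bound for the true mutual information, with no central limit theorem. The statement as printed is false, because it omits conditions on which its derivation relies. We state these conditions and show that none can be dropped. We also obtain the companion result on invariance from a single identity.

## 1. Introduction

A trained network holds information in two places. Its *weights* retain something of the training set, and its *activations* retain something of the current input. Training acts on the former, while invariance and disentanglement are properties of the latter.

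Achille and Soatto (2018) connect the two in their Proposition 5.2, now called the Emergence Bound. Consider a layer $z=Wx$ with multiplicative log-normal weight noise of parameter $\alpha$, whose inputs are uncorrelated and have bounded kurtosis. The claim is that

$$
g(\alpha)\le \frac{I(x;z)+\mathrm{TC}(z)}{\dim z}\le g(\alpha)+O\Big(\frac1{\dim x}\Big),\qquad g(\alpha)=-\tfrac12\log(1-e^{-\alpha}). \tag{1}
$$

Their Proposition 3.1 then turns a bound on $I(x;z)$ into insensitivity to nuisances.

The derivation of (1) has two approximate steps. It treats the laws of $z_i$ and of $z_i$ given $x$ as Gaussian, and it expands a logarithm without controlling the singularity at zero. Completing it along the same lines would call for a quantitative entropic central limit theorem for every conditional law. *Is that machinery needed to bound the information in a layer?*

We show that it is not. Specifically: (a) in the Gaussian approximation, (1) is one identity followed by Chebyshev's inequality; (b) without the approximation, the upper bound follows from an integration by parts and the inequalities of Cauchy–Schwarz and Jensen; (c) the lower bound is a correlation inequality, which loses at most the non-Gaussianity of $z_i$; (d) the result on invariance is one chain-rule identity.

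We cannot prove (1) verbatim, since under the printed hypotheses alone it is false. We prove all of its conclusions for the quantity that the original derivation computes, under four conditions that make that derivation valid. We also prove a version for the true information. Section 5 gives a counterexample for each departure from the printed statement.

### 1.1 Related work

The model, the function $g$ and the reduction to a single unit are due to Achille and Soatto (2018). Our identities in (a) and (d) are condensed forms of their calculations. Achille et al. (2019) revisit the bound using a different notion of information in the activations. Adilova et al. (2023) prove that continuous dropout keeps mutual information finite, under a logarithmic moment condition akin to our (B4). We know of no earlier complete proof of a bound of the form (1).

The rate $1/d$ in the entropic central limit theorem was obtained by Artstein et al. (2004) under a Poincaré inequality, which the log-normal law does not satisfy. Bobkov et al. (2014) obtain it under moment and entropy conditions, by Fourier analysis and Edgeworth expansions.

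Our function $\tau$ is a normalized Stein kernel (Stein, 1986). Nourdin et al. (2014) and Ledoux et al. (2015) bound entropy through such kernels, by way of Fisher information along a Gaussian interpolation. We instead change variables to a Gaussian and use concavity of the logarithm, a device borrowed from Rioul's (2017) proof of the entropy power inequality. The step we have not seen elsewhere is to use this change of variables as the test function in Stein's identity, so as to bound the entropy directly.

The lower bound is the classical linear estimation argument, used for fading channels by Médard (2000). The nuisance constructed in Section 3 is a standard functional representation (see El Gamal and Kim, 2011).

## 2. Preliminaries

We use the chain rule, the Data Processing Inequality (DPI), and the fact that Gaussians maximize the differential entropy $h$ at a given variance (Cover and Thomas, 2006). The total correlation is $\mathrm{TC}(z)=\mathrm{KL}(p(z)\,\|\prod_i p(z_i))$. We write $\log^- t=\max(0,-\log t)$, which is a convex function. For a real variable $a$ and a nonnegative variable $S$, let

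$$
D(a)=\tfrac12\log(2\pi e\operatorname{Var}a)-h(a),\qquad \Delta(S)=\log\mathbb E S-\mathbb E\log S .
$$

These are the *non-Gaussianity* of $a$ and the *Jensen gap* of $S$. Both lie in $[0,\infty]$.

### 2.1 Representations and nuisances

Let $x$ be the data and $y$ a discrete task variable, with $I(x;y)<\infty$. A representation $z$ is drawn from some $p(z|x)$. It is **sufficient** if $I(z;y)=I(x;y)$, and **minimal** if no sufficient representation has smaller $I(z;x)$. A **nuisance** is a variable $n$ independent of $y$, and we always assume the Markov chain $n\to x\to z$. The representation is **invariant** to $n$ if $I(z;n)=0$.

### 2.2 The noisy layer

Let $x\in\mathbb R^d$ with $0<\mathbb E x_j^2<\infty$, and let $z=Wx\in\mathbb R^k$ with $W=\epsilon\odot\hat W$. The matrix $\hat W$ is fixed and has no zero row. The $\epsilon_{ij}\sim\log\mathcal N(-\alpha/2,\alpha)$ are independent of each other and of $x$. They have mean $1$ and variance $v=e^\alpha-1>0$.

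The information in the weights is defined in this model as $\tilde I=-\frac12\dim(W)\log\alpha$. Thus $g$ is strictly decreasing in $\alpha$ and strictly increasing in $\tilde I$.

The units are independent given $x$, so

$$
I(x;z)+\mathrm{TC}(z)=\mathbb E_x\,\mathrm{KL}\Big(\prod_i p(z_i|x)\,\Big\|\prod_i p(z_i)\Big)=\sum_i I(x;z_i).
$$

We distinguish the true quantity in (1) from its Gaussian approximation:

$$
J=\frac1k\sum_i I(x;z_i),\qquad J_G=\frac1k\sum_i\frac12\,\mathbb E\log\frac{\operatorname{Var}z_i}{\operatorname{Var}(z_i|x)} .
$$

The expression $kJ_G$ is the formula in Proposition 5.1 of Achille and Soatto, and it is what their argument estimates.

Both quantities are averages over units, so we may fix a unit $i$. Put

$$
u_j=\hat W_{ij}x_j,\qquad \epsilon_j=\epsilon_{ij},\qquad m_i=\sum_j u_j,\qquad s=\sum_j u_j^2 .
$$

Rescaling a row changes neither $J$ nor $J_G$, so we normalize $\mathbb Es=1$. The numbers $p_j=\mathbb Eu_j^2$ then sum to one.

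Given $x$, the unit $z_i=\sum_j\epsilon_ju_j$ has mean $m_i$ and variance $vs$. Hence $\operatorname{Var}z_i=\operatorname{Var}m_i+v$. For uncorrelated inputs $\operatorname{Var}m_i=\sum_j\operatorname{Var}u_j\le1$, and therefore

$$
\tfrac12\log\frac{\operatorname{Var}z_i}{v}\le g(\alpha),\quad\text{with equality if }\mathbb Ex=0. \tag{2}
$$

## 3. Invariance of minimal representations

**Proposition 3.1 (Invariance from minimality, Appendix A.1).** *Let $z$ be sufficient. Every nuisance $n$ satisfies*

$$I(z;n)\le I(z;x)-I(x;y).$$

*For a suitable nuisance $n^*$, the two sides differ by exactly $r=I(z;y|n^*)-I(x;y)$, and $0\le r\le H(y|x)$. If $y$ is a function of $x$, then $r=0$, and $z$ is minimal exactly when it is invariant to all nuisances.*

This is Proposition 3.1 of Achille and Soatto. It reduces invariance to a bound on $I(z;x)$, to which we now turn.

## 4. From the weights to the activations

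We begin with a bound that requires nothing of the input beyond second moments. For a single noise variable $\epsilon$, define

$$
\tau(t)=\int_0^1\frac{t^{1+\theta}}{\mathbb E\,\epsilon^{1+\theta}}\cdot\frac{\alpha e^{\alpha\theta}}{v}\,d\theta,\qquad\text{and let}\qquad T=\sum_j u_j^2\,\tau(\epsilon_j).
$$

The second factor in the integral is a probability density on $[0,1]$, so $\mathbb E\tau(\epsilon)=\mathbb ET=1$.

**Proposition 4.1 (One unit, arbitrary input, Appendix A.2).**

$$
I(x;z_i)\le\tfrac12\log\frac{\operatorname{Var}z_i}{v}+\Delta(T).
$$

Both errors of the original derivation are absorbed in the single Jensen gap $\Delta(T)$. Since $T$ is a weighted average, this gap is small as soon as $T$ concentrates.

**Modeling assumptions.** The printed hypothesis, with the kurtosis bound in the form used by the original proof, is:

- **(A)** The $x_j$ are uncorrelated, and $\mathbb Ex_j^4\le\kappa(\mathbb Ex_j^2)^2$.

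We add the following.

- **(B1)** The input is centered.
- **(B2)** The squares $x_j^2$ are uncorrelated.
- **(B3)** Every row is spread out: $\sum_jp_j^2\le\gamma/d$.
- **(B4)** No input piles up at zero: $\mathbb E\big[\log^-(x_j^2/\mathbb Ex_j^2)\,\big|\,(x_l)_{l\ne j}\big]\le\lambda$ almost surely.

The original argument needs (B1) for its lower bound. It uses (B2) when it writes the variance of $s$ as a sum, and (B3) when it declares that sum to be $O(1/d)$. Condition (B4) is our way of controlling the logarithm that it expands. It holds, for example, for random signs, and whenever the normalized inputs have uniformly bounded conditional densities.

**Theorem 4.2 (Emergence Bound, Appendix A.3).** *Assume (A) and (B1)–(B4).*

*(i) In the Gaussian approximation,*

$$
g(\alpha)\le J_G\le g(\alpha)+c_0,\qquad c_0=\frac{(1+4\lambda)\kappa\gamma}{2d}.
$$

*The difference $J_G-g(\alpha)$ does not depend on $\alpha$, so $J_G$ increases strictly with $\tilde I$.*

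*(ii) With no approximation,*

$$
g(\alpha)-\delta\le\frac{I(x;z)+\mathrm{TC}(z)}{\dim z}\le g(\alpha)+c,\qquad c=\frac{(1+4\lambda+8\alpha+4\sqrt\alpha)\,e^{4\alpha}\kappa\gamma}{d},
$$

*where $\delta=\frac1k\sum_i\min\{D(z_i),D(m_i)\}$.*

*The upper bounds do not need (B1). The lower bounds need only centered, uncorrelated inputs.*

Both $c_0$ and $c$ are $O(1/d)$, and hence at most $1$ for large $d$. The term $\delta$ quantifies the original assumption that $z_i$ is approximately Gaussian, and it vanishes for Gaussian inputs. The assumption that $z_i$ is Gaussian given $x$ is not needed at all.

**Corollary 4.3 (Several layers, Appendix A.4).** *Let $z^0=x$ and $z^\ell=\phi(W^\ell z^{\ell-1})$ for $1\le\ell\le L$, with independent noise across layers and $\phi$ acting componentwise. If layer $\ell$ and its input satisfy (A) and (B2)–(B4), then*

$$I(z^L;x)\le\dim(z^\ell)\,[g(\alpha_\ell)+c_\ell].$$

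*If $z^L$ is sufficient, the same quantity bounds $I(z^L;n)+I(x;y)$ for every nuisance $n$.*

## 5. Role of the hypotheses

The next result is not used in the proofs above. It accounts for the differences between Theorem 4.2 and the printed statement.

**Proposition 5.1 (Counterexamples, Appendix B).** *If any one of (B1)–(B4) is removed, the two-sided estimates of Theorem 4.2 with an $O(1/d)$ error fail, both for $J_G$ and for $J$. Even when all four hold, $\delta$ cannot be omitted from (ii), the constant in $c=O(1/d)$ cannot be uniform over all $\alpha>0$, and $J$ need not decrease with $\alpha$.*

## 6. Discussion and conclusion

The Emergence Bound rests on two facts. First, for centered uncorrelated inputs, a noisy unit has squared correlation $e^{-\alpha}$ with its noiseless version, and $g(\alpha)$ is the information of a Gaussian pair with that correlation. Second, any excess over $g(\alpha)$ is at most the Jensen gap of a weighted average.

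Our assumptions are restrictive for deep layers, whose inputs need not be uncorrelated. Condition (B4) also excludes an atom at zero, such as a ReLU produces. The original formula has a related limitation, since $J_G=\infty$ whenever $x=0$ with positive probability.

## References

- A. Achille and S. Soatto. Emergence of invariance and disentanglement in deep representations. *JMLR* 19(50):1–34, 2018. arXiv:1706.01350.
- A. Achille, G. Paolini and S. Soatto. Where is the information in a deep neural network? arXiv:1905.12213, 2019.
- L. Adilova, B. C. Geiger and A. Fischer. Information plane analysis for dropout neural networks. arXiv:2303.00596, 2023.
- S. Artstein, K. Ball, F. Barthe and A. Naor. On the rate of convergence in the entropic central limit theorem. *Probab. Theory Relat. Fields* 129:381–390, 2004.
- S. G. Bobkov, G. P. Chistyakov and F. Götze. Berry–Esseen bounds in the entropic central limit theorem. *Probab. Theory Relat. Fields* 159:435–478, 2014. arXiv:1105.4119.
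- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
- M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 2015.
- M. Médard. The effect upon channel capacity in wireless communications of perfect and imperfect knowledge of the channel. *IEEE Trans. Inf. Theory* 46(3), 2000.
- I. Nourdin, G. Peccati and Y. Swan. Entropy and the fourth moment phenomenon. *J. Funct. Anal.* 266, 2014.
- O. Rioul. Yet another proof of the entropy power inequality. *IEEE Trans. Inf. Theory* 63(6), 2017. arXiv:1606.05969.
- C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

## Appendix A. Proofs of theorems

### A.1 Invariance from minimality

*Proof of Proposition 3.1.* Redrawing $z$ from $p(z|x)$ does not change the laws of $(z,x)$, $(z,y)$ or $(z,n)$, so we may assume $(y,n)\to x\to z$. Independence and sufficiency give $I(z;y|n)=I(z,n;y)=I(x;y)+I(n;y|z)$. Hence

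$$
I(z;x)\ge I(z;y,n)=I(z;n)+I(x;y)+I(n;y|z),
$$

with equality if $x$ is a function of $(y,n)$. The last term is the residual $r$. It lies between $0$ and $H(y|z)=H(y|x)$.

For equality, let $n^*=(n_b)_b$ contain one sample for each label $b$. Set $n_y=x$, and draw the other $n_b\sim p(x|y=b)$ independently. Given any value of $y$, the law of $n^*$ is $\prod_bp(x|y=b)$. So $n^*$ is a nuisance, and $x=n_y$ is a function of $(y,n^*)$.

If $y$ is a function of $x$, it follows that $\max_nI(z;n)=I(z;x)-I(x;y)$. The sufficient representation $z=y$ makes this zero, so it is zero exactly for the minimal ones. ∎

### A.2 One unit

**Lemma A.1 (Integration by parts).** *If $f$ is monotone and $C^1$ on $(0,\infty)$, and $\mathbb Ef(\epsilon)^2<\infty$, then*

$$\mathbb E[(\epsilon-1)f(\epsilon)]=v\,\mathbb E[\tau(\epsilon)f'(\epsilon)].$$

*Proof.* Tilting the Gaussian $\log\epsilon$ by $\epsilon^\theta$ shifts its mean by $\alpha\theta$. That is, $\mathbb E[\epsilon^\theta F(\epsilon)]=\mathbb E\epsilon^\theta\cdot\mathbb EF(e^{\alpha\theta}\epsilon)$. We use this in the first and last steps below, and Tonelli's theorem in the middle one:

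$$
\mathbb E[(\epsilon-1)f(\epsilon)]=\mathbb E[f(e^\alpha\epsilon)-f(\epsilon)]
=\alpha\int_0^1\mathbb E\big[e^{\alpha\theta}\epsilon\,f'(e^{\alpha\theta}\epsilon)\big]d\theta
=\alpha\int_0^1\frac{\mathbb E[\epsilon^{1+\theta}f'(\epsilon)]}{\mathbb E\epsilon^\theta}\,d\theta .
$$

Since $\mathbb E\epsilon^{1+\theta}=e^{\alpha\theta}\mathbb E\epsilon^\theta$, this is the claim. ∎

*Proof of Proposition 4.1.* We may assume $\Delta(T)<\infty$. Then $\log T$ is integrable and $u\neq0$ almost surely.

Given $x$, the law of $z_i$ is a convolution of scaled log-normal laws. Its density is continuous and positive on the range of $z_i$, which is $\mathbb R$ or an open half-line. Let $F_x$ be its distribution function, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The map $\psi_x=\Phi^{-1}\circ F_x$ is increasing and $C^1$ on that range, and

$$
G:=\psi_x(z_i)\sim\mathcal N(0,1),\qquad p(z_i|x)=\varphi(G)\,\psi_x'(z_i).
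$$

Apply Lemma A.1 to $G$ as a function of $\epsilon_j$, with all other variables fixed. Multiply by $u_j$, sum over $j$, and take expectations. By Cauchy–Schwarz,

$$
v\,\mathbb E[T\psi_x'(z_i)]=\mathbb E[(z_i-m_i)G]\le\sqrt v. \tag{3}
$$

Let $q$ be the Gaussian density with the mean and the variance $\sigma^2$ of $z_i$, so that $\mathbb E\log(\varphi(G)/q(z_i))=\log\sigma$. Using $\mathrm{KL}(p(z_i)\|q)\ge0$, then Jensen's inequality, then (3), we get

$$
I(x;z_i)\le\mathbb E\log\frac{p(z_i|x)}{q(z_i)}=\mathbb E\log\big(\sigma\psi_x'(z_i)\big)
\le\log\mathbb E\big[\sigma T\psi_x'(z_i)\big]-\mathbb E\log T\le\log\frac{\sigma}{\sqrt v}+\Delta(T).\quad∎
$$

### A.3 The Emergence Bound

**Lemma A.2 (Jensen gap of an average).** *Let $Y_1,\dots,Y_d\ge0$ be uncorrelated, with $\mathbb EY_j=1$, $\mathbb EY_j^2\le\kappa$ and $\mathbb E[\log^-Y_j\,|\,(Y_l)_{l\ne j}]\le\lambda$. For any probability vector $p$, the average $S=\sum_jp_jY_j$ satisfies*

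$$\Delta(S)\le(1+4\lambda)\,\kappa\sum_jp_j^2.$$

*Proof.* For $t>0$,

$$
-\log t\le(1-t)+(1-t)^2+\mathbf 1_{\{t<1/2\}}\log^-t .
$$

This is clear for $t<1/2$. For $t\ge1/2$, the right side minus the left vanishes at $1$ and has derivative $(t-1)(2-1/t)$, so it is nonnegative.

Let $S_j=S-p_jY_j$. Since $S_j\le S$, we have $\mathbf 1_{\{S<1/2\}}\le4(1-S_j)^2$ for every $j$. Convexity of $\log^-$ now gives

$$
\Delta(S)\le\operatorname{Var}S+4\sum_jp_j\,\mathbb E\big[(1-S_j)^2\log^-Y_j\big]\le\operatorname{Var}S+4\lambda\max_j\mathbb E(1-S_j)^2,
$$

where the second step conditions on $(Y_l)_{l\ne j}$. Both $\operatorname{Var}S$ and $\mathbb E(1-S_j)^2=p_j^2+\operatorname{Var}S_j$ are at most $\kappa\sum_lp_l^2$. ∎

*Proof of Theorem 4.2.* We bound one unit and then average.

*Part (i).* The contribution of unit $i$ to $J_G$ is

$$\tfrac12\log\frac{\operatorname{Var}z_i}{v}+\tfrac12\Delta(s).$$

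The first term is given by (2). The second is nonnegative and does not involve $\alpha$. It is at most $c_0$ by Lemma A.2 with $Y_j=x_j^2/\mathbb Ex_j^2$.

*Part (ii), upper bound.* By Proposition 4.1 and (2), it suffices to show $\Delta(T)\le c$. By definition, $\tau(\epsilon)$ is an average of variables $e^{\beta\xi-\beta^2/2}$, with $\xi$ standard normal and $0<\beta\le2\sqrt\alpha$. Each has second moment $e^{\beta^2}$, and expected $\log^-$ at most $\beta^2/2+\beta/2$. By convexity,

$$
\mathbb E\tau(\epsilon)^2\le e^{4\alpha},\qquad\mathbb E\log^-\tau(\epsilon)\le2\alpha+\sqrt\alpha. \tag{4}
$$

The noise is independent of $x$, and $\log^-(ab)\le\log^-a+\log^-b$. So Lemma A.2 applies to $Y_j=\tau(\epsilon_j)x_j^2/\mathbb Ex_j^2$, with constants $e^{4\alpha}\kappa$ and $\lambda+2\alpha+\sqrt\alpha$. It gives $\Delta(T)\le c$.

*Part (ii), lower bound.* Let $a,b$ have correlation $\rho$. The best affine predictor of $a$ from $b$ has mean squared error $(1-\rho^2)\operatorname{Var}a$. Hence $h(a|b)\le\frac12\log(2\pi e(1-\rho^2)\operatorname{Var}a)$, and

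$$
I(a;b)\ge-\tfrac12\log(1-\rho^2)-D(a). \tag{5}
$$

There is nothing to prove here when $D(a)=\infty$. For centered uncorrelated inputs, $\operatorname{Cov}(m_i,z_i)=\operatorname{Var}m_i=1$ and $\operatorname{Var}z_i=e^\alpha$, so $\rho^2=e^{-\alpha}$. Apply (5) to $m_i,z_i$ in both orders, and use $I(x;z_i)\ge I(m_i;z_i)$. ∎

### A.4 Several layers

*Proof of Corollary 4.3.* By the DPI, $I(z^L;x)\le I(W^\ell z^{\ell-1};z^{\ell-1})$. Apply Theorem 4.2(ii) and $\mathrm{TC}\ge0$, and then Proposition 3.1. ∎

## Appendix B. Details of the counterexamples

We prove Proposition 5.1. Throughout, $k=1$, the weights all equal $1$ unless specified, and (A) holds. In each of the first four examples, only the named condition fails.

**Without (B1).** Take independent $x_j\sim\mathcal N(1,1)$, so that $\delta=0$. After normalization, $\operatorname{Var}z=\frac12+v$. By Proposition 4.1 and the estimates in Appendix A.3, both $J$ and $J_G$ are at most $\frac12\log(1+\frac1{2v})+O(1/d)$. This is below $g(\alpha)$ for large $d$.

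**Without (B2).** Take $x=R\xi$, with $\xi\sim\mathcal N(0,I_d)$ and an independent $R$ uniform on $\{1,2\}$. Then $J_G-g\ge\frac12\Delta(R^2)>0$. The lower bound, applied given $R$, yields

$$J=I(R;z)+I(\xi;z|R)\ge I(R;z)+g.$$

Given $R$, the law of $z/\sqrt d$ tends to $\mathcal N(0,R^2e^\alpha)$. By lower semicontinuity of mutual information, $\liminf_dI(R;z)>0$.

**Without (B3).** Take $x\sim\mathcal N(0,I_d)$ and $\hat W=(1,0,\dots,0)$. For every $d$, we have $J_G-g=\frac12\Delta(x_1^2)>0$. Also $J\ge\log2$, since $z$ reveals the sign of $x_1$, whereas $g(\alpha)<\log2$ for $\alpha>\log(4/3)$.

**Without (B4).** Take independent $x_j=\pm\eta^{N_j}$ with fair signs and $0<\eta<1$. Let $N_j=0$ with probability $\frac12$, and let it otherwise be uniform on $\{1,\dots,K\}$. These inputs are i.i.d., bounded and centered, with $\kappa=2$.

As $\eta\to0$, we have $\Delta(s)\to\infty$, so $J_G\to\infty$. Moreover $\log|z|/\log\eta\to M:=\min_jN_j$ almost surely, so Fano's inequality gives $\liminf J\ge H(M)$. The nonzero values of $M$ have total probability $2^{-d}$, and each has probability at most $d/K$. Thus $H(M)\ge2^{-d}\log(K/d)$, and $J$ is unbounded for every fixed $d$ and $\alpha$.

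**The term $\delta$.** For independent fair signs, $J\le d\log2$, while $g(\alpha)\to\infty$ as $\alpha\to0$.

**Dependence of $c$ on $\alpha$.** Take $x\sim\mathcal N(0,I_d)$ and $\alpha=\log d$, so that $g=O(1/d)$. Put $b=d^{0.95}$. Gaussian tail bounds give $\mathbb P(\epsilon_1>b)\le d^{-1.05}$ and $\mathbb E[\epsilon_1\mathbf 1_{\{\epsilon_1>b\}}]\to0$. The sum $\sum_j\epsilon_j\mathbf 1_{\{\epsilon_j\le b\}}$ therefore has mean $(1-o(1))d$, and its variance is at most $db$. With probability tending to one,

$$\frac{\|\epsilon\|_1^2}{\|\epsilon\|_2^2}\ge\frac{\|\epsilon\|_1}{\max_j\epsilon_j}\ge\frac{d^{0.05}}2.$$

Conditioning on $\epsilon$ shows that $m_1$ and $\operatorname{sign}z$ have correlation $\sqrt{2/(\pi d)}\;\mathbb E[\|\epsilon\|_1/\|\epsilon\|_2]$. By (5) and the DPI, $J$ is at least a constant times $d^{-0.95}$. Hence $d(J-g)\to\infty$.

**Monotonicity of $J$.** Take three independent fair signs and $\hat W=(1,1,2)$, and write $m=m_1$. The law of $z$ given $x$ depends only on $m$, except when $m=0$. In that case $z=BY$, with $B=x_1$ a fair sign and $Y=\epsilon_1+\epsilon_2-2\epsilon_3$. Therefore

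$$J=H(m)-H(m|z)+\tfrac14I(B;BY).$$

Let $\alpha\to0$. Since $\mathbb E(z-m)^4=O(\alpha^2)$, Fano's inequality gives $H(m|z)=o(\alpha)$. By Scheffé's lemma, each $(\epsilon_j-1)/\sqrt\alpha$ tends to $\mathcal N(0,1)$ in total variation. So $\pm Y/\sqrt\alpha$ have the same limit in total variation, and $J\to H(m)$.

On the other hand, the inequalities of Pinsker and Cauchy–Schwarz give

$$I(B;BY)\ge\tfrac12\mathbb E\big[\mathbb E[B|BY]^2\big]\ge\frac{(\mathbb EY^3)^2}{2\,\mathbb EY^6}.$$

Here $\mathbb EY^3=-6v^2(v+3)$ and $\mathbb EY^6=O(\alpha^3)$, so the right side is at least a constant times $\alpha$. For small $\alpha$, then, $J$ exceeds its own limit at $0$, and it cannot be decreasing. ∎

## Appendix C. Q&A

**Conditions (B2) and (B4) are only sufficient. What if the original estimate holds for some other reason?** The true upper bound still follows. Assume only (A), (B3) and $\Delta(s)<\infty$. Apply Lemma A.2 given $x$, with weights $u_j^2/s$ and $Y_j=\tau(\epsilon_j)$. By (4),

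$$\Delta(T)\le\Delta(s)+(1+8\alpha+4\sqrt\alpha)\,e^{4\alpha}\;\mathbb E\sum_j\frac{u_j^4}{s^2}.$$

The expectation is at most $4\kappa\gamma/d+\mathbb P(s<\frac12)$. Also $\mathbb P(s<\frac12)\le6\Delta(s)$, because $t-1-\log t$ is nonnegative and exceeds $\frac16$ for $t<\frac12$. So whenever the original remainder $\frac12\Delta(s)$ is $O(1/d)$, Proposition 4.1 gives $J\le g(\alpha)+O(1/d)$.

**How large is $\delta$ for non-Gaussian inputs?** For independent inputs it is $O(1/d)$. This side remark is not part of Theorem 4.2, and it rests on Theorem 1.2 in the arXiv version of Bobkov et al. (2014). That theorem states that independent centered variables $X_j$ with finite fourth moments and $D(X_j)\le D_0$ satisfy

$$D\Big(\sum_jX_j\Big)\le C(D_0)\,\frac{\sum_j\mathbb EX_j^4}{(\sum_j\mathbb EX_j^2)^2}.$$

Take the nonzero terms $X_j=\epsilon_ju_j$. Since $h(X_j)\ge h(\epsilon)+\mathbb E\log|u_j|$, condition (B4) bounds $D(X_j)$ in terms of $\alpha$ and $\lambda$. The ratio on the right is at most $e^{4\alpha}\kappa\gamma/d$. Independent inputs satisfying our assumptions therefore have $|J-g(\alpha)|=O(1/d)$.
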